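# Entailment Checking in Quantitative Separation Logic: The Price of Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batz et al. proved that upper bounds on weakest liberal preexpectations are decidable for quantitative symbolic heaps and probabilistic pointer programs without loops, arithmetic, and allocation. We ask what it costs to put allocation back.

Decidability survives. Over points-to, empty-heap and (dis)equality atoms, entailment is decidable for all negation-free formulae of their logic, with arbitrary quantifier alternation. We then determine the complexity of their verification problem. It is coNEXP-complete if programs may flip coins or allocate, but not both. With both, it is co2NEXP-complete when records have at least two fields and all but finitely many values are addresses, and coNEXP-complete otherwise. The extra exponential comes from the allocator's freedom to reuse dangling addresses. Checking lower bounds, in contrast, is PSPACE-complete.

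## 1 Introduction

*Separation logic* (SL) [13] supports local reasoning about programs that manipulate a heap. Automating it requires deciding entailments, and quantifiers are the main obstacle. With two record fields, first-order SL is undecidable [6]. So is satisfiability for the prefix $\exists^*\forall^*$, once universally quantified variables may occur below a magic wand [8].

*Quantitative separation logic* (QSL) [4] combines SL with weakest preexpectations [14] in order to verify probabilistic pointer programs. Batz et al. [3] reduce entailments between probability-valued QSL formulae to SL entailments. Their Theorem 9 deduces that

$$\mathsf{wlp}[\![C]\!](f)\models g$$

is decidable for quantitative symbolic heaps $f,g$ and programs $C$ without loops, arithmetic, and allocation.

*Allocation* is the one basic statement missing from this theorem. Its preexpectation places a universally quantified variable below a magic wand, in front of the existential quantifiers of the postexpectation. The resulting formulae leave the decidable class of [8]. This raises our question: is allocation an obstacle only for the reduction, or does it make verification harder?

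We show that verification remains decidable, but can become exponentially harder. The allocator and the coin play a game in which every round squares the number of heap cells that matter.

*Contributions.* Throughout, the atoms are those of quantitative symbolic heaps, so there are no inductive predicates. Programs have no loops and no arithmetic.

- We prove that entailment is decidable for all formulae of [3] that avoid the negation $1-f$ (Theorem 2). This covers upper bounds, lower bounds, and comparisons between programs that allocate.
- We determine the complexity of checking upper bounds for every record size and every memory model (Theorem 3). The problem of [3] is coNEXP-complete. With allocation, at least two fields, and finitely many non-address values, it is co2NEXP-complete.
- We show that checking lower bounds is PSPACE-complete (Theorem 4).

*Outline.* Section 2 fixes the logic and Section 3 the verification problem. Section 4 proves decidability. Section 5 states the complexity results and gives the algorithms, and Section 6 proves hardness. Section 7 discusses related work and Section 8 concludes.

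## 2 Quantitative Separation Logic

### 2.1 Program States

We fix a record size $k\ge1$ and a *memory model*: a countably infinite set $\mathsf{Vals}$ of values with an infinite subset $\mathsf{Locs}$ of locations. The other values are *non-locations*. There are none in [8], whereas the programs of [3] use $\mathsf{Vals}=\mathbb Z$ and $\mathsf{Locs}=\mathbb N_{>0}$.

A *state* $(s,h)$ consists of a stack $s\colon\mathsf{Vars}\to\mathsf{Vals}$ and a heap $h$, which is a finite partial map from $\mathsf{Locs}$ to $\mathsf{Vals}^k$. We view $h$ as a set of $|h|$ cells and write $\star$ for the union of heaps with disjoint domains. The set $\mathrm{vals}(h)$ of addresses and contents of these cells has at most $(k+1)|h|$ elements.

A *renaming* is a permutation of $\mathsf{Vals}$ that maps $\mathsf{Locs}$ onto itself. Every finite injective partial map that sends locations to locations and non-locations to non-locations extends to a renaming.

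### 2.2 Negation-Free Formulae

We use the atoms of [3, Section 6.1]. The *pure* atoms are $\mathsf{true}$, $x=y$ and $x\ne y$. The others are $\mathbf{emp}$, $x=y\wedge\mathbf{emp}$, $x\ne y\wedge\mathbf{emp}$, and $x\mapsto\bar y$. The last one states that the heap is exactly one cell, with address $s(x)$ and contents $s(\bar y)$.

**Definition 1.** The set $\mathsf{QSL}^+$ of *negation-free formulae* is generated by

$$\begin{aligned}f\ \to\ &[\psi]\ \mid\ [\pi]\cdot f+[\neg\pi]\cdot f\ \mid\ q\cdot f+(1-q)\cdot f\ \mid\ \sup\nolimits_x f\ \mid\ f\star f\\ &\mid\ f\cdot f\ \mid\ f\max f\ \mid\ f\min f\ \mid\ \inf\nolimits_x f\ \mid\ [\psi]\mathbin{-\!\!\star}f,\end{aligned}$$

where $\psi$ is an atom, $\pi$ is a pure atom, and $q\in[0,1]$ is rational. The first line alone generates the *quantitative symbolic heaps* $\mathsf{QSH}$. Adding $[x\mapsto\bar y]\mathbin{-\!\!\star}f$ to the first line gives the *extended* quantitative symbolic heaps $\mathsf{eQSH}$. △

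This is the grammar of [3] with only $1-f$ removed. A formula maps states to $[0,1]$. Here $[\psi]$ is the indicator function of $\psi$, arithmetic is pointwise, quantifiers range over $\mathsf{Vals}$, and

$$\begin{aligned}(f\star g)(s,h)&=\max\{f(s,h_1)\cdot g(s,h_2)\mid h=h_1\star h_2\},\\ ([\psi]\mathbin{-\!\!\star}f)(s,h)&=\inf\{f(s,h\star h')\mid h'\text{ disjoint from }h,\ (s,h')\models\psi\},\end{aligned}$$

with $\inf\emptyset=1$. Every formula takes finitely many values [3, Theorem 3], so suprema and non-empty infima are attained. Structural induction gives:

**(R)** The value of a formula depends only on the heap and the free variables. It does not change when a renaming is applied to the state.

We write $f\models g$ if $f\le g$ on all states. A state with $f(s,h)>g(s,h)$ is a *counterexample*.

## 3 Entailments for Programs with Allocation

### 3.1 Programs and Weakest Liberal Preexpectations

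By a *program* we mean a loop-free $\mathsf{hpGCL}$ program [3] whose expressions are variables and whose guards are pure atoms. Table 1 gives the rules of [3], written for records of size $k$. They map $\mathsf{QSL}^+$ into $\mathsf{QSL}^+$.

**Table 1.** Weakest liberal preexpectations. The variables $z,\bar z$ are fresh.

| $C$ | $\mathsf{wlp}[\![C]\!](f)$ |
|---|---|
| $\mathtt{skip}$ | $f$ |
| $x:=y$ | $f[x:=y]$ |
| $C_1;C_2$ | $\mathsf{wlp}[\![C_1]\!](\mathsf{wlp}[\![C_2]\!](f))$ |
| $\{C_1\}[p]\{C_2\}$ | $p\cdot\mathsf{wlp}[\![C_1]\!](f)+(1-p)\cdot\mathsf{wlp}[\![C_2]\!](f)$ |
| $\mathtt{if}(\pi)\{C_1\}\mathtt{else}\{C_2\}$ | $[\pi]\cdot\mathsf{wlp}[\![C_1]\!](f)+[\neg\pi]\cdot\mathsf{wlp}[\![C_2]\!](f)$ |
| $x:=\mathtt{new}(\bar y)$ | $\inf_z\,([z\mapsto\bar y]\mathbin{-\!\!\star}f[x:=z])$ |
| $\mathtt{free}(x)$ | $(\sup_{\bar z}[x\mapsto\bar z])\star f$ |
| $\bar x:=\langle y\rangle$ | $\sup_{\bar z}\,([y\mapsto\bar z]\star([y\mapsto\bar z]\mathbin{-\!\!\star}f[\bar x:=\bar z]))$ |
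| $\langle x\rangle:=\bar y$ | $(\sup_{\bar z}[x\mapsto\bar z])\star([x\mapsto\bar y]\mathbin{-\!\!\star}f)$ |

Unfolding the rules gives an operational reading, which we use freely. The value of $\mathsf{wlp}[\![C]\!](f)$ is the expected final value of $f$, where a run that accesses an unallocated address contributes $0$. At each $\mathtt{new}$, an *allocator* chooses an unallocated location so as to minimize this value.

We write $n$ for the size of a problem instance, with probabilities in binary, and $V$ for the set of its variables. A value is *used* in $(s,h)$ if it lies in $\mathrm{vals}(h)\cup s(V)$. A used location outside $\mathrm{dom}(h)$ is *dangling*.

### 3.2 Reusing a Dangling Address

*Example 1.* Let $k=1$, let $C$ be $y:=\mathtt{new}(x)$, and let

$$f=\sup\nolimits_z\,\big([x\mapsto z]\star[y\mapsto x]\star[y\ne z]\big).$$

Suppose that $x$ initially points to $v$. If $v$ is dangling, the allocator can return $v$, and the preexpectation is $0$. Otherwise it is $1$. So it matters whether there is a cell at $v$, although neither $C$ nor $f$ reads that cell. △

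## 4 Quantitative Entailment Checking

### 4.1 Idea and Key Observations

We shrink counterexamples to a computable size. This rests on two observations.

*Observation 1.* On a large heap, a negation-free formula owes its value to a few cells. Adding further cells cannot decrease that value.

*Observation 2.* Cells that secure the body of $\inf_x f$ for one unused location $x$ secure it for every location that is new to those cells and to the free variables. Only boundedly many exceptions need cells of their own.

**Definition 2.** Let $f^\circ(s,h)=\inf\{f(s,h')\mid h'\supseteq h\}$, that is, $f^\circ=[\mathsf{true}]\mathbin{-\!\!\star}f$. A *witness* for $f$ at $(s,h)$ is a heap $w\subseteq h$ with

$$f^\circ(s,w)\ \ge\ f(s,h).$$

For $1\le m\le b$, we call $f$ *$(m,b)$-bounded* if it has a witness with at most $b$ cells at every state with $|h|\ge m$. △

Every heap between a witness and $h$ is again a witness. The definition also gives:

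**(M)** If $f$ is $(m,b)$-bounded, $|h|\ge m$ and $h\subseteq h'$, then $f(s,h)\le f(s,h')$.

### 4.2 Constructing Witnesses

**Lemma 1.** *Atoms are $(2,2)$-bounded. If $f_i$ is $(m_i,b_i)$-bounded for $i=1,2$, then:*

1. *a Boolean choice between $f_1$ and $f_2$ is $(\max_i m_i,\max_i b_i)$-bounded;*
2. *their convex combinations, product, maximum and minimum are $(\max_i m_i,b_1+b_2)$-bounded;*
3. *$f_1\star f_2$ is $(m_1+m_2,b_1+b_2)$-bounded, and every heap has an optimal split in which one part has at most $\max_i b_i$ cells;*
4. *$\sup_x f_1$ and $[\psi]\mathbin{-\!\!\star}f_1$ are $(m_1,b_1)$-bounded.*

*Proof.* Pure atoms ignore the heap, and the other atoms vanish if $|h|\ge2$. In both cases the empty heap is a witness. For (1), take a witness for the selected branch. For (2), take the union of two witnesses; the operations are monotone.

*The case $f_1\star f_2$.* Let $h=h_1\star h_2$ be an optimal split. If $|h|<m_1+m_2$, no witness is required, and $|h_i|<m_i\le b_i$ for some $i$.

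Otherwise we may assume $|h_1|\ge m_1$, by symmetry. Let $w_1$ be a witness for $f_1$ at $(s,h_1)$. Let $w_2=h_2$ if $|h_2|<m_2$, and let $w_2$ be a witness for $f_2$ at $(s,h_2)$ otherwise. We can choose them with $|w_i|\le b_i$. Every $h'\supseteq w_1\star w_2$ satisfies

$$f_1(s,h'\setminus w_2)\cdot f_2(s,w_2)\ \ge\ f_1(s,h_1)\cdot f_2(s,h_2).$$

So $w_1\star w_2$ is a witness, and $h'=h$ gives the required optimal split.

*The case $\sup_x f_1$.* Take a witness for a maximizing value of $x$.

*The case $[x\mapsto\bar y]\mathbin{-\!\!\star}f_1$.* If $s(x)$ is a non-location, the value is $1$ on all heaps. If $s(x)\in\mathrm{dom}(h)$, the cell of $h$ at $s(x)$ is a witness.

Otherwise let $c$ be the cell $s(x)\mapsto s(\bar y)$, and let $w$ be a witness for $f_1$ at $(s,h\star c)$. Consider $h'\supseteq w\setminus c$. If $h'$ allocates $s(x)$, the wand has value $1$. If not, it has value $f_1(s,h'\star c)\ge f_1(s,h\star c)$. So $w\setminus c$ is a witness.

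*The remaining wands.* For fixed $s$, the atom $\psi$ holds on no heap, on the empty heap only, or on all heaps. The wand then equals $1$, $f_1$, or $f_1^\circ$, respectively. A witness for $f_1$ is also one for $f_1^\circ$, since $(f_1^\circ)^\circ=f_1^\circ\le f_1$. ∎

We next treat a whole block of infima. Let $r$ be the number of non-locations if it is finite, and $0$ otherwise.

**Lemma 2.** *Let $f$ be $(m,b)$-bounded with free variables in $U\cup\{y_1,\dots,y_a\}$, and let $M=(|U|+r+3a)^a\,b$. Then $\inf_{y_1}\cdots\inf_{y_a}f$ is $\big(m,((k+1)M)^{a+1}\big)$-bounded.*

*Proof.* Fix $(s,h)$ with $|h|\ge m$, and let $\alpha$ be the value of the infimum. Write $s_{\bar v}$ for $s[\bar y:=\bar v]$. Let $B_0$ consist of $s(U)$ and, if there are only finitely many, all non-locations. Choose a set $Z$ outside $B_0\cup\mathrm{vals}(h)$ that consists of $a$ locations and, if there are infinitely many, $a$ non-locations.

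We build a tree of depth at most $a$, whose nodes are sets of values and whose root is $B_0$. For a node $B$ and each $\bar v\in(B\cup Z)^a$, choose a witness for $f$ at $(s_{\bar v},h)$ with at most $b$ cells. Let $w_B$ be their union. Then $|w_B|\le M$ and

$$f^\circ(s_{\bar v},w_B)\ge\alpha\qquad\text{for all }\bar v\in(B\cup Z)^a.\tag{1}$$

If $B$ has depth less than $a$, its children are the sets $B\cup\{v\}$ with $v\in\mathrm{vals}(w_B)\setminus B$. The tree has at most $2((k+1)M)^a$ nodes. Hence the union $w\subseteq h$ of all $w_B$ has at most $((k+1)M)^{a+1}$ cells.

Now let $\bar v\in\mathsf{Vals}^a$ be arbitrary. Start at the root and, for as long as possible, move to a child that adds a component of $\bar v$. If we reach depth $a$, all components have been added. So wherever we stop, the final node $B$ has no component of $\bar v$ in $\mathrm{vals}(w_B)\setminus B$.

The set $K=B\cup\mathrm{vals}(w_B)$ is disjoint from $Z$. Hence some renaming $\rho$ fixes $K$ pointwise and maps the components of $\bar v$ outside $K$ into $Z$. Then $\rho\bar v\in(B\cup Z)^a$, and (R) and (1) give

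$$f^\circ(s_{\bar v},w)\ \ge\ f^\circ(s_{\bar v},w_B)\ =\ f^\circ(s_{\rho\bar v},w_B)\ \ge\ \alpha.$$

Since $\bar v$ was arbitrary, $w$ is a witness. ∎

**Theorem 1.** *Every $f\in\mathsf{QSL}^+$ of size $N\ge2$ whose infima are nested at most $d$ deep is $(2N,N^{O(2^d)})$-bounded. If $d=0$, it is $(2N,2N)$-bounded.*

*Proof.* By Lemmas 1 and 2, the first component is at most twice the number of atoms. Let $\beta_i$ bound the second component for subformulae of nesting depth at most $i$. Lemma 1 allows $\beta_0=2N$.

A subformula of depth $i+1$ is built by the constructs of Lemma 1 from at most $N$ pieces. Each piece is an atom or an infimum whose body has depth at most $i$. Lemma 2 with $a=1$ thus allows $\beta_{i+1}=N(cN\beta_i)^2$, for a constant $c$. The quantity $c^2N^3\beta_i$ is squared in each step, so $\beta_d\le(2c^2N^4)^{2^d}$. ∎

### 4.3 Deciding Entailments

**Lemma 3.** *Let $(s,h)$ be a counterexample to $f\models g$, let $w$ be a witness for $f$ at $(s,h)$, and let $g$ be $(m,b)$-bounded. Then there is a counterexample with at most $\max(|w|,m)$ cells.*

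*Proof.* If $h$ is larger than this, choose $h_0$ with $w\subseteq h_0\subseteq h$ and exactly $\max(|w|,m)$ cells. By (M), $f(s,h_0)\ge f(s,h)>g(s,h)\ge g(s,h_0)$. ∎

**Lemma 4.** *For $f\in\mathsf{QSL}^+$, the value $\mathsf{wlp}[\![C]\!](f)(s,h)$ is computable in space polynomial in $|h|+n$. For $f\in\mathsf{eQSH}$, it is computable in time $(|h|+n)^{O(n^2)}$.*

*Proof.* Recurse through the runs of $C$ and then through $f$. The recursion has depth $O(n)$. All values are multiples of $1/D$, where $D$ is the product of the denominators occurring in the input, so they have polynomially many bits.

By (R), a quantifier or allocation needs to try only the used values, one unused location, and at most one unused non-location. A wand with a pure left-hand side ranges over extensions of the current heap $h'$. By (M) and Theorem 1, extensions with at most $\max(|h'|,2n)$ cells suffice, and we enumerate them up to renaming. This proves the first claim.

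In $\mathsf{eQSH}$, each wand has at most one extension to try. By Lemma 1(3) and Theorem 1, each $\star$ needs only splits with a part of at most $2n$ cells. Every call therefore branches at most $(|h|+n)^{O(n)}$ ways. ∎

We obtain our first main result.

**Theorem 2.** *For programs $C,C'$ and formulae $f,g\in\mathsf{QSL}^+$, the entailment*

$$\mathsf{wlp}[\![C]\!](f)\models\mathsf{wlp}[\![C']\!](g)$$

*is decidable in doubly exponential space. In particular, so is $f\models g$. For $f,g\in\mathsf{eQSH}$, the problem is in co2NEXP.*

*Proof.* Both sides are $\mathsf{QSL}^+$ formulae of size $2^{O(n)}$ whose infima are nested at most $n$ deep. By Theorem 1 and Lemma 3, an invalid entailment has a counterexample with $2^{2^{O(n)}}$ cells. Enumerate, respectively guess, such states up to renaming, and apply Lemma 4. ∎

Here $\text{2NEXP}=\mathrm{NTIME}(2^{2^{\mathrm{poly}(n)}})$.

*Remark 1.* Theorem 2 decides the invariant check $I\models[\neg\pi]\cdot f+[\pi]\cdot\mathsf{wlp}[\![C]\!](I)$ for $I,f\in\mathsf{QSL}^+$, even if the loop body $C$ allocates. The construct $1-f$ cannot be admitted in general: it yields first-order logic over points-to, which is undecidable for two fields [6]. △

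## 5 Complexity

We call a program *coin-free* if it contains no probabilistic choice.

**Theorem 3.** *Deciding $\mathsf{wlp}[\![C]\!](f)\models g$ for programs $C$ without loops and arithmetic is complete for the classes in Table 2, under polynomial-time many-one reductions.*

**Table 2.** The complexity of checking upper bounds.

| Programs | Record size | Non-locations | $f,g\in\mathsf{QSH}$ | $f,g\in\mathsf{eQSH}$ |
|---|---|---|---|---|
| allocation-free | any | any | coNEXP | coNEXP |
| coin-free | any | any | coNEXP | coNEXP |
| all | $k=1$ | any | coNEXP | coNEXP |
| all | $k\ge2$ | infinitely many | coNEXP | **co2NEXP** |
| all | $k\ge2$ | finitely many | **co2NEXP** | **co2NEXP** |

The two classes differ by the nondeterministic time hierarchy theorem. The coNEXP entries rest on the following lemma.

**Lemma 5.** *Let $f,g\in\mathsf{eQSH}$ and suppose that $\mathsf{wlp}[\![C]\!](f)\not\models g$. There is a counterexample with $2^{\mathrm{poly}(n)}$ cells in each of these cases:*

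- *(a) $C$ is allocation-free;*
- *(b) $C$ is coin-free;*
- *(c) $f,g\in\mathsf{QSH}$ and there are infinitely many non-locations;*
- *(d) $k=1$.*

*Proof.* In (a) there are no infima, and in (b) they form a single block. In (c) and (d) we can bound the number of dangling locations. See Appendix A for details. ∎

*Proof of Theorem 3.* Membership in co2NEXP is part of Theorem 2. Membership in coNEXP follows from Lemmas 4 and 5. Hardness follows from Theorems 5 and 6 below. ∎

Reversing the entailment makes the problem much easier, because the large witnesses are then not needed.

**Theorem 4.** *Deciding $g\models\mathsf{wlp}[\![C]\!](f)$ for programs $C$ without loops and arithmetic is PSPACE-complete, both for $f,g\in\mathsf{QSH}$ and for $f,g\in\mathsf{eQSH}$.*

In this proof and later, $\mathtt{pick}(x)$ abbreviates $x:=\mathtt{new}(x,\dots,x);\ \mathtt{free}(x)$. It leaves the heap unchanged and lets the allocator set $x$ to any unallocated location.

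*Proof.* In Lemmas 1 and 2, first components are added only at $\star$. Each statement along a path of $C$ therefore adds at most $2$, and $\mathsf{wlp}[\![C]\!](f)$ is $(4n,b)$-bounded for some $b$. Since $g$ is $(2n,2n)$-bounded, Lemma 3 gives counterexamples with at most $4n$ cells. Lemma 4 yields membership in PSPACE.

For hardness, take a prenex quantified Boolean formula with variables $x_1,\dots,x_a$. The program allocates two cells $c,c'$ and then frees both. Following the prefix, it executes $\mathtt{pick}(x_j)$ for a universal variable and $\{x_j:=c\}[\frac12]\{x_j:=c'\}$ for an existential one. Let $f$ express the matrix, reading $x_j=c$ as "$x_j$ is true"; Lemma 6 below puts $f$ in $\mathsf{QSH}$. On every state, the preexpectation is at least $2^{-a}$ if the formula is true, and $0$ otherwise. Take $g=2^{-a}\cdot[\mathsf{true}]+(1-2^{-a})\cdot[c\ne c]$. ∎

## 6 Hardness

### 6.1 Patterns and Tilings

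Let $x\hookrightarrow\bar y$ state that the heap contains the cell $x\mapsto\bar y$. A *pattern* is a formula built from such atoms, equalities and disequalities by $\wedge$, $\vee$ and $\exists$. Although $\mathsf{QSH}$ has no conjunction, it expresses all patterns.

**Lemma 6.** *$\mathsf{QSH}$ and $\mathsf{eQSH}$ are closed under $\max$, up to equivalence and with constant overhead. For every pattern $\varphi$, one can compute in polynomial time a $\mathsf{QSH}$ formula, written $[\varphi]$, that is the indicator function of $\varphi$.*

*Proof.* See Appendix B.1. ∎

A *domino system* is a finite set $\mathcal T$ of tiles with relations $\mathcal H,\mathcal V\subseteq\mathcal T^2$. An *$N$-tiling* for a word $t_0\dots t_{n-1}$ is a map $\tau\colon(\mathbb Z/N\mathbb Z)^2\to\mathcal T$ such that, for all $a,b$ and all $j<n$,

$$(\tau(a,b),\tau(a+1,b))\in\mathcal H,\qquad(\tau(a,b),\tau(a,b+1))\in\mathcal V,\qquad\tau(j,0)=t_j.$$

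In this section and Appendix B, $n$ denotes the length of this word. We use a standard consequence of [5, Theorem 6.1.2]. For suitable fixed domino systems, deciding whether a word has an $N$-tiling is NEXP-hard for $N=2^n$, and 2NEXP-hard for $N=2^{2^n}$.

### 6.2 Squaring with Two Allocations and One Coin

Let $k\ge2$. If $k>2$, we pad pairs by repeating the second entry. Every heap defines a finite ternary relation

$$F(u,v,z)\ =\ \exists p,q\colon\ p\hookrightarrow(u,v)\wedge q\hookrightarrow(p,z),$$

which we read as "$z$ is the name of the pair $(u,v)$". Starting from two values $c_0,c_1$ and naming all pairs $n$ times over produces $2^{2^n}$ names. We want the allocator to range over exactly these.

To this end, the allocator has to justify a name by producing the pair behind it. A coin then selects the component that it has to justify next. The program is $C_n=R_n;R_{n-1};\dots;R_0$, where

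$$R_i\colon\qquad\mathtt{pick}(u_i);\ \ \mathtt{pick}(v_i);\ \ \{y_i:=u_i\}\,[\tfrac12]\,\{y_i:=v_i\}.$$

We use a variable $e_t$ for each tile $t$. The postcondition says that the first pair carries a tile, or that some justification is refuted:

$$\mathit{Post}=\bigvee_{t\in\mathcal T}F(u_n,v_n,e_t)\ \vee\ \bigvee_{i<n}\exists z\,\big(F(u_i,v_i,z)\wedge z\ne y_{i+1}\big)\ \vee\ (y_0\ne c_0\wedge y_0\ne c_1).$$

Fix a state $(s,h)$, and identify $c_0,c_1,e_t$ with their values. Let $G=\mathsf{Locs}\setminus\mathrm{dom}(h)$ and

$$D_0=G\cap\{c_0,c_1\},\qquad D_{i+1}=\{y\in G\mid\exists u,v\in D_i\ \forall z\colon F(u,v,z)\Rightarrow z=y\}.$$

**Lemma 7.** *We have $\mathsf{wlp}[\![C_n]\!]([\mathit{Post}])(s,h)>0$ if and only if for all $u,v\in D_n$ there is a tile $t$ with $F(u,v,e_t)$. In that case, for all $i<n$ and $u,v\in D_i$, there is a $z$ with $F(u,v,z)$.*

*Proof.* A $\mathtt{pick}$ has value $0$ iff some choice from $G$ has value $0$. A fair coin has value $0$ iff both branches do. So the preexpectation is $0$ iff

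$$\exists u_n,v_n\in G\ \ \forall y_n\in\{u_n,v_n\}\ \cdots\ \exists u_0,v_0\in G\ \ \forall y_0\in\{u_0,v_0\}\colon\ \neg\mathit{Post}.$$

The formula $\neg\mathit{Post}$ is a conjunction. Its conjunct for $i<n$ is $\forall z\,(F(u_i,v_i,z)\Rightarrow z=y_{i+1})$, which we move directly behind $\exists u_i,v_i$. We move the conjunct about tiles directly behind $\exists u_n,v_n$. By induction on $i$, the subformula behind $\forall y_i$ now states $y_i\in D_i$. The whole formula therefore states that some pair from $D_n$ carries no tile.

For the second claim, suppose that a pair from $D_i$ has no name. Then $D_{i+1}=G$. Since $G$ is infinite and $F$ is finite, some pair from $G$ has no name. Hence $D_j=G$ for all $j>i$, and some pair from $D_n$ carries no tile. ∎

### 6.3 The Reductions

**Theorem 5.** *Let $k\ge2$. Deciding $\mathsf{wlp}[\![C]\!](f)\models g$ is co2NEXP-hard for $f\in\mathsf{QSH}$ and $g\in\mathsf{eQSH}$. If there are finitely many non-locations, it is co2NEXP-hard for $f,g\in\mathsf{QSH}$.*

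*Proof.* Let $N_i=2^{2^i}$. We read a name of level $i+1$ as a two-digit number in base $N_i$. The following patterns describe the least number, the greatest number, and the successor relation on each level. Let $\mathit{Min}_0(z)$ be $z=c_0$, let $\mathit{Max}_0(z)$ be $z=c_1$, and let $S_0(z,z')$ be $z=c_0\wedge z'=c_1$. For $i<n$, put

$$\begin{aligned}\mathit{Min}_{i+1}(z)&=\exists u\colon\mathit{Min}_i(u)\wedge F(u,u,z),\\ \mathit{Max}_{i+1}(z)&=\exists u\colon\mathit{Max}_i(u)\wedge F(u,u,z),\\ S_{i+1}(z,z')&=\exists u,v,u',v',x,x'\colon\ F(u,v,z)\wedge F(u',v',z')\wedge S_i(x,x')\\ &\qquad\wedge\big((u=u'\wedge x=v\wedge x'=v')\vee(x=u\wedge x'=u'\wedge\mathit{Max}_i(v)\wedge\mathit{Min}_i(v'))\big).\end{aligned}$$

Since $S_i$ occurs only once in $S_{i+1}$, these patterns have polynomial size. Further put

$$\begin{aligned}\mathit{Next}(z,z')&=S_n(z,z')\vee(\mathit{Max}_n(z)\wedge\mathit{Min}_n(z')),\\ \mathit{Num}_0(z)&=\mathit{Min}_n(z),\qquad\mathit{Num}_{j+1}(z)=\exists x\colon\mathit{Num}_j(x)\wedge S_n(x,z),\\ \mathit{Name}(z)&=(z=c_0)\vee(z=c_1)\vee\exists u,v\colon F(u,v,z).\end{aligned}$$

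Let $\mathit{Bad}$ be the disjunction of the following patterns, with all variables other than $c_0,c_1$ and the $e_t$ existentially quantified:

1. $F(u,v,z)\wedge F(u,v,z')\wedge z\ne z'$;
2. $\mathit{Name}(z)\wedge z\hookrightarrow\bar x$;
3. $\mathit{Next}(u,u')\wedge F(u,v,e_t)\wedge F(u',v,e_{t'})$, for $(t,t')\notin\mathcal H$;
4. $\mathit{Next}(v,v')\wedge F(u,v,e_t)\wedge F(u,v',e_{t'})$, for $(t,t')\notin\mathcal V$;
5. $\mathit{Num}_j(u)\wedge\mathit{Min}_n(v)\wedge F(u,v,e_t)$, for $j<n$ and $t\ne t_j$.

Take $C=C_n$, $f=[\mathit{Post}]$, and

$$g\ =\ [\mathit{Bad}]\ \max\ \sup\nolimits_z\Big([\mathit{Name}(z)]\star\big([z\mapsto(z,\dots,z)]\mathbin{-\!\!\star}[z\ne z]\big)\Big).$$

The wand has value $1$ on the empty heap if $z$ is a non-location. It has value $0$ on every subheap of $h$ if $z\in G$. Allocated names are covered by pattern 2. Hence $g(s,h)=0$ if $\mathit{Bad}$ fails and all names lie in $G$, and $g(s,h)=1$ otherwise. We claim that a counterexample exists iff there is an $N_n$-tiling.

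*From a counterexample to a tiling.* In a counterexample, $g$ is $0$ and the preexpectation is positive. Thus $F$ is a partial function and all names lie in $G$. By Lemma 7, $F$ is defined on $D_i^2$ for every $i<n$. By the definition of $D_{i+1}$, it maps $D_i^2$ into $D_{i+1}$. We can therefore define $\nu_i\colon\{0,\dots,N_i-1\}\to D_i$ by

$$\nu_0(a)=c_a,\qquad\nu_{i+1}(aN_i+b)=F(\nu_i(a),\nu_i(b)).$$

By induction on $i$, the patterns $\mathit{Min}_i(\nu_i(0))$ and $\mathit{Max}_i(\nu_i(N_i-1))$ hold, and so does $S_i(\nu_i(a),\nu_i(a+1))$ for all $a<N_i-1$. Using Lemma 7, choose $\tau(a,b)$ with $F(\nu_n(a),\nu_n(b),e_{\tau(a,b)})$. Since patterns 3–5 fail, $\tau$ is a tiling.

*From a tiling $\tau$ to a counterexample.* Choose pairwise distinct locations $\nu_i(a)$, for $i\le n$ and $a<N_i$, and $e_t$, for $t\in\mathcal T$. Let $c_a=\nu_0(a)$. For all $i\le n$ and $a,b<N_i$, take two further locations $p,q$ and create the cells

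$$p\mapsto(\nu_i(a),\nu_i(b)),\qquad q\mapsto(p,z),\qquad\text{where }z=\begin{cases}\nu_{i+1}(aN_i+b)&\text{if }i<n,\\ e_{\tau(a,b)}&\text{if }i=n.\end{cases}$$

Only the cells $q$ have an allocated first entry, so $F$ consists of exactly the intended triples. It is functional, and all names lie in $G$. By induction on $i$, the set $D_i$ is the range of $\nu_i$, and $\mathit{Min}_i,\mathit{Max}_i,S_i$ hold only for the intended arguments. So $\mathit{Bad}$ fails and $g$ is $0$. The preexpectation is positive by Lemma 7.

*Finitely many non-locations.* Suppose there are exactly $r$ of them. Take new free variables $o_1,\dots,o_r$ and use the $\mathsf{QSH}$ formulae

$$f'=\Big[\mathit{Post}\wedge\bigwedge_j u_n\ne o_j\Big],\qquad g'=\Big[\mathit{Bad}\vee\bigvee_{i<j}o_i=o_j\vee\bigvee_j\big(\mathit{Name}(o_j)\vee\exists\bar x\colon o_j\hookrightarrow\bar x\big)\Big].$$

If some $o_j$ lies in $G$, the allocator picks $u_n=o_j$ and the preexpectation of $f'$ is $0$. Otherwise $f$ and $f'$ have the same preexpectation.

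In a counterexample for $f',g'$, the $o_j$ are thus distinct, unallocated, and outside $G$. They are therefore all the non-locations. None of them is a name, so the state is a counterexample for $f,g$. Conversely, the state built from a tiling becomes a counterexample for $f',g'$ when the $o_j$ enumerate the non-locations. ∎

*Remark 2 (Doubly exponential counterexamples are unavoidable).* Replace the first disjunction of $\mathit{Post}$ by $\exists z\,F(u_n,v_n,z)$. Replace patterns 3–5 by $c_0=c_1$ and

$$F(u,v,z)\wedge F(u',v',z)\wedge(u\ne u'\vee v\ne v').$$

The construction above, with distinct new locations in place of the $e_{\tau(a,b)}$, is still a counterexample. In every counterexample, $F$ is total and injective on each $D_i^2$, so $|D_n|\ge2^{2^n}$. Hence this entailment of size $\mathrm{poly}(n)$ is invalid, but holds on all heaps with fewer than $2^{2^n}$ cells. △

Each of the two features alone gives one exponential.

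**Theorem 6.** *For every $k\ge1$ and every memory model, deciding $\mathsf{wlp}[\![C]\!](f)\models g$ for $f,g\in\mathsf{QSH}$ is coNEXP-hard, both for allocation-free and for coin-free programs.*

*Proof.* The program selects a position of the $2^n\times2^n$ torus, and $f$ looks for a list that encodes this position and its tile. See Appendix B.2 for details. ∎

## 7 Related Work

*Quantitative entailments.* The closest work is that of Batz et al. [3], from which we take the logic, the fragments $\mathsf{QSH}$ and $\mathsf{eQSH}$, and the verification problem. Their reduction applies to arbitrary atoms, whereas our results are specific to the symbolic-heap atoms. They bound the size of the reduction but prove no hardness results. Basgöze et al. [2] check entailments between expectations using decision diagrams and SMT queries. Ascari and D'Osualdo [1] automate entailment in a logic where separation means probabilistic independence. We know of no earlier decidability or completeness result for the problem of [3] with allocation.

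*Quantifiers in separation logic.* Echenim, Iosif and Peltier obtain PSPACE-complete $\exists^*\forall^*$ fragments by restricting universal variables below wands [8]. For one field, they show that prenex SL is decidable but not elementary [9]. Restricted to $\{0,1\}$-valued formulae, Theorem 2 gives a decidable class of a different kind. It allows any number of fields and any nesting of quantifiers, but no negation and only atoms to the left of wands. Small-model arguments for quantifier-free SL go back to Calcagno, Yang and O'Hearn [6], and our threshold $m$ is a variant of their size measure. See [7] for a recent use of small models.

*Techniques.* Replacing all unused values by one representative is standard in database theory [11]. The tree in Lemma 2 adapts Monien's construction of representative families [15]. Sharing one recursive occurrence, as in $S_{i+1}$ and in the coin flip of $R_i$, is the abbreviation technique found in [10]. The effect of address reuse on verification has been studied for concurrent programs in [12].

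## 8 Discussion and Conclusion

The decidability theorem of [3] extends to allocation, and indeed to all negation-free formulae over the same atoms. For the concrete language of [3], which has one field, allocation does not change the complexity of checking upper bounds. For records with at least two fields and finitely many non-address values, it costs a full exponential.

That cost requires initial states with very many dangling locations. By Lemma 8 in Appendix A, witnesses are singly exponential as long as the number of dangling locations is. Lower bounds given by extended symbolic heaps need only counterexamples of linear size.

We have not determined the exact complexity of entailment in all of $\mathsf{QSL}^+$. Another open direction is the addition of list predicates, which have no witnesses of bounded size.

## A Appendix to Section 5

### A.1 States with Few Dangling Locations

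**Lemma 8.** *Let $f\in\mathsf{eQSH}$. If $(s,h)$ has at most $\delta$ dangling locations and $|h|\ge3n$, then $\mathsf{wlp}[\![C]\!](f)$ has a witness at $(s,h)$ with $(\delta+n)^{O(n)}$ cells.*

*Proof.* A *step* is an atomic statement, a guard test, or a coin flip. It removes at most one cell and creates at most one dangling location. Put $b_0=2n$ and $b_j=(\delta+n+k+2)\,b_{j-1}+n$.

We prove the following by induction on $j\le n$. If at most $j$ steps remain, $|h|\ge2n+j$, and at most $\delta+n-j$ locations are dangling, then there is a witness with at most $b_j$ cells. If no step remains, this is Theorem 1. Otherwise consider the first step.

*Coin flips.* Take the union of witnesses for the two branches.

*Deterministic steps.* If the step fails, the value is $0$ and the empty heap is a witness. Otherwise take a witness $w$ at the successor state. If the step accesses an address $\ell$, delete any cell at $\ell$ from $w$ and add the cell of $h$ at $\ell$. The result is a subheap of $h$. On each of its extensions, the step succeeds, produces the same stack, and yields a heap containing $w$.

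*The step $x:=\mathtt{new}(\bar y)$.* Fix an unused location $\ell^*$. For each location $\ell$ that is dangling or equal to $\ell^*$, take a witness at the successor state for the choice $\ell$. Remove the new cell from it and call the result $w_\ell\subseteq h$. Let $K=\mathrm{vals}(w_{\ell^*})\cup s(V)$. Let $w$ consist of all $w_\ell$ and all cells of $h$ whose address is in $K$. Then $|w|\le b_j$.

Consider $h'\supseteq w$ and a location $\ell\notin\mathrm{dom}(h')$. If $\ell$ is dangling in $(s,h)$, then by the choice of $w_\ell$, choosing $\ell$ in $h'$ gives at least the value of choosing $\ell$ in $h$.

Otherwise $\ell\notin K$, because every non-dangling location in $K$ is allocated in $w$. Swapping $\ell$ and $\ell^*$ then fixes $K$ pointwise. By (R), choosing $\ell$ in $h'$ gives at least the value of choosing $\ell^*$ in $h$. Hence $w$ is a witness. ∎

### A.2 Proof of Lemma 5

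The formula $g$ is $(2n,2n)$-bounded. By Lemma 3, it suffices to find a counterexample that either has exponential size or has a witness of exponential size for the left-hand side.

*Case (a).* The left-hand side has size $2^{O(n)}$ and contains no infimum. Apply Theorem 1.

*Case (b).* Give the $j$-th allocation statement its own fresh variable $z_j$. Compute a formula $X$ by Table 1, using $z_j$ in the rule for that statement and omitting the infimum.

Without coins, a tuple of values for $\bar z$ determines a single run, which executes each allocation at most once. Every run arises in this way. If the tuple offers an unavailable address to an executed allocation, then $X$ has value $1$. Hence $\mathsf{wlp}[\![C]\!](f)$ equals $\inf_{\bar z}X$.

By Lemma 1, each atomic statement increases both bounds by at most $2$, and conditionals take maxima. Substitution changes only the stack and preserves the bounds. So $X$ is $(4n,4n)$-bounded, and Lemma 2 gives witnesses with $n^{O(n^2)}$ cells.

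For the other two cases, Lemma 8 shows that it suffices to find a counterexample with $n^{O(n)}$ dangling locations. We use the following fact.

**(F)** Forbidding the allocator a finite set of initially unused locations does not change the preexpectation.

Indeed, these locations stay unused as long as they are not chosen, and by (R) all unused locations are equally good choices.

*Case (c).* Let $(s,h)$ be a counterexample and $\Delta$ its set of dangling locations. Let the permutation $\sigma$ swap the elements of $\Delta$ with distinct unused non-locations and fix all other values. The state $(\sigma s,\sigma h)$ has no dangling locations, and $\Delta$ is unused in it.

By structural induction, a $\mathsf{QSH}$ formula is invariant under every permutation of $\mathsf{Vals}$ that fixes the domain of the heap pointwise. In particular, $g(\sigma s,\sigma h)=g(s,h)$.

By (F), forbid $\Delta$ in the runs from $(\sigma s,\sigma h)$. Every remaining choice is also available from $(s,h)$. Corresponding runs stay related by $\sigma$, which fixes all their allocated addresses. So they fail together or end with the same value of $f$. The allocator has at least these choices from $(s,h)$, whence

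$$\mathsf{wlp}[\![C]\!](f)(\sigma s,\sigma h)\ \ge\ \mathsf{wlp}[\![C]\!](f)(s,h).$$

Thus $(\sigma s,\sigma h)$ is a counterexample.

*Case (d).* View a counterexample $(s,h)$ as a directed graph on its used values, with one edge per cell. Out-degrees are at most $1$, so each weakly connected component contains at most one unallocated value. Call a component *anonymous* if it does not meet $s(V)$. A *shape* is a non-empty connected heap with at most $2n$ cells, taken up to renaming. There are $n^{O(n)}$ shapes.

Keep every component that meets $s(V)$. For each shape, also keep $5n$ anonymous components containing a subheap of that shape, or all of them if there are fewer. Let $h_1$ be the kept part and $h_2=h\setminus h_1$. Then $(s,h_1)$ has $n^{O(n)}$ dangling locations. We show that it is a counterexample.

This is clear if $h_2$ is empty. Otherwise some quota was filled, so $|h_1|\ge5n$, and (M) gives $g(s,h_1)\le g(s,h)$.

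By (F), forbid the locations of $\mathrm{vals}(h_2)$ in the runs from $(s,h_1)$. During a run, let $A$ consist of the values of the non-anonymous components and the addresses chosen so far. By induction along the run, variables hold values in $A$, cells with an address in $A$ have contents in $A$, and all other cells are unchanged. This has two consequences:

- All but at most $n$ anonymous components are *untouched*, meaning disjoint from $A$ and hence unchanged.
- The same run is possible from $(s,h)$, and the two runs fail together. If the first ends in $(s',h')$, the second ends in $(s',h'\star h_2)$, and no value of $h_2$ is used in $(s',h')$.

It remains to prove $f(s',h')\ge f(s',h'\star h_2)$. Since $|h'|\ge4n$, there is a witness $w$ for $f$ at $(s',h'\star h_2)$ with at most $2n$ cells. Write $w=w'\star w_2$ with $w'\subseteq h'$ and $w_2\subseteq h_2$.

Each connected piece of $w_2$ lies in a discarded component, so its shape occurs in $5n$ kept anonymous components. We assign one of these to each piece in turn. At most $n$ of them are touched, at most $2|w'|$ share a value with $w'$, and fewer than $|w_2|$ have been assigned already. These are fewer than $5n$ in total, so some component avoids all three conditions.

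Map each piece to a copy inside its assigned component, and fix $\mathrm{vals}(w')\cup s'(V)$ pointwise. This partial map is injective and respects locations, so it extends to a renaming $\rho$ with $\rho w\subseteq h'$. By (R),

$$f(s',h')\ \ge\ f^\circ(s',\rho w)\ =\ f^\circ(s',w)\ \ge\ f(s',h'\star h_2).$$

Hence the preexpectation at $(s,h_1)$ is at least the one at $(s,h)$. ∎

## B Appendix to Section 6

### B.1 Proof of Lemma 6

For fresh $x,y$, the formula $\sup_x\sup_y([x=y]\cdot f+[x\ne y]\cdot g)$ equals $f\max g$. So $\mathsf{QSH}$ expresses $\vee$ and $\exists$. It also expresses conjunctions of heap-independent formulae, by $\star$.

Write $\varphi$ as $\exists\bar z\colon\theta$ with $\theta$ quantifier-free. Let $x_i\hookrightarrow\bar y_i$, for $1\le i\le l$, be the points-to atoms of $\theta$. Take fresh variables $p_i,p_i'$ and let the flag $\beta_i$ be $p_i=p_i'$. Obtain the heap-independent formula $\theta'$ from $\theta$ by replacing the $i$-th atom by $\beta_i$ and conjoining

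$$\bigwedge_{j<i}\big(\beta_i\wedge\beta_j\wedge x_i=x_j\ \Rightarrow\ \bar y_i=\bar y_j\big).$$

Put

$$\chi_i\ =\ \neg\beta_i\ \vee\ \bigvee_{j<i}(\beta_j\wedge x_j=x_i)\ \vee\ x_i\mapsto\bar y_i.$$

We claim that $\varphi$ is equivalent to $\exists\bar z,\bar p,\bar p'\colon\theta'\star\chi_1\star\dots\star\chi_l$. By the first paragraph, this formula translates into $\mathsf{QSH}$ in polynomial time.

If $\varphi$ holds, flag exactly the true atoms. For each address, give its cell to the first flagged atom with that address. Give the empty heap to the other $\chi_i$, and the rest of the heap to $\theta'$.

Conversely, suppose the new formula holds. For each address, the first flagged atom with that address has its cell in the heap. By $\theta'$, all flagged atoms with that address have the same contents. So all flagged atoms are true, and $\theta$ holds because it is monotone in its points-to atoms. ∎

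### B.2 Proof of Theorem 6

Write $p\hookrightarrow q$ for $p\hookrightarrow(q,\dots,q)$. A tuple $(\bar x,c)$ with $\bar x=x_1,\dots,x_{2n}$ encodes the bit string whose $j$-th bit is $1$ iff $x_j=c$. We read this string as a position of the $2^n\times2^n$ torus. Being the right neighbour, being the upper neighbour, and being the position $(j,0)$ are Boolean combinations of equalities of polynomial size. Hence they can be written as patterns. Put

$$\begin{aligned}\mathit{Fork}(p)&=\exists q,q'\colon\ q\ne q'\wedge q\hookrightarrow p\wedge q'\hookrightarrow p,\\ T_t(\bar x,c)&=\exists p_1,\dots,p_{4n}\colon\ \bigwedge_{j<4n}p_j\hookrightarrow p_{j+1}\ \wedge\ p_{4n}\hookrightarrow e_t\\ &\qquad\wedge\bigwedge_{j\le2n}\Big(\big(x_j=c\wedge\mathit{Fork}(p_{2j-1})\big)\vee\big(x_j\ne c\wedge\mathit{Fork}(p_{2j})\big)\Big).\end{aligned}$$

In a given state, $T_t(\bar x,c)$ depends only on the encoded position. If it holds, we say that the position *carries* $t$. A state is *complete* if every position carries a tile.

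Let the pattern $\mathit{Bad}'$, whose free variables are the $e_t$, state that two neighbouring positions carry incompatible tiles, or that some $(j,0)$ with $j<n$ carries a tile other than $t_j$.

A complete state that falsifies $\mathit{Bad}'$ yields a tiling, by choosing one carried tile per position.

Conversely, let $\tau$ be a tiling, and let the $e_t$ be distinct unallocated values. For each position $(a,b)$, create a separate list

$$p_0\mapsto p_1\mapsto\dots\mapsto p_{4n}\mapsto e_{\tau(a,b)}.$$

For each $j$, add one cell that points to $p_{2j-1}$ if the $j$-th bit of the position is $1$, and to $p_{2j}$ otherwise. Every path of $4n$ cells ending in $e_t$ stays within one such gadget, and this gadget has tile $t$. The distances of its forks from $e_t$ determine all its bits. So each position carries exactly its tile under $\tau$. The state is complete and falsifies $\mathit{Bad}'$.

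Let $f=[\bigvee_tT_t(\bar x,c)]$. For each class of programs, we give an entailment that is invalid iff some complete state falsifies $\mathit{Bad}'$.

*Coin-free programs.* Take $\mathtt{pick}(c);\mathtt{pick}(x_1);\dots;\mathtt{pick}(x_{2n})$ and $g=[\mathit{Bad}']$. The allocator can produce every position. So the preexpectation is $1$ on complete states and $0$ on all others.

*Allocation-free programs.* Execute $\{x_j:=c\}[\frac12]\{x_j:=c'\}$ for $j=1,\dots,2n$, and take

$$g=(1-4^{-n})\cdot[\mathsf{true}]+4^{-n}\cdot[\mathit{Bad}'\vee c=c'].$$

If $c\ne c'$, the preexpectation is the fraction of the $4^n$ positions that carry a tile. So it exceeds $g$ exactly when $c\ne c'$, the pattern $\mathit{Bad}'$ fails, and the state is complete. ∎
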